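# On the Number of Readings Needed to Identify Unreliable Sensors Without the Ground Truth: The Case of a Reliable Majority

Claude

*Autonomous unpublished manuscript*

## Abstract

When the ground truth is hidden, a sensor can only be judged against other sensors. Yazidi, Oommen and Goodwin attach a Learning Automaton to each sensor and compare its readings with the majority vote of its peers. They assume that the peers are reliable *on average*, so that their vote beats a coin toss. We assume instead that the reliable sensors *outnumber* the unreliable ones, and we ask how many readings per sensor any fusion rule needs in order to beat a coin toss. As in their model, the number $N\ge4$ of sensors is even and the errors are independent and symmetric.

If there are two unknown levels of reliability, one reading is not enough and two suffice. If there are three levels, no fixed number suffices. If the levels are arbitrary but at least $\delta/2$ away from $1/2$, and the truth is constant while the readings are taken, the least number is exactly
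$$W=\Big\lfloor \tfrac{2}{\pi^2}\,\mu(\delta)\,\mu(2/N)\Big\rfloor+1,$$
where $\mu$ is the Grötzsch function, which is close to $\ln(4/x)$ for small $x$. If the truth may change at every instant, $W$ readings remain necessary, and $W+4$ suffice whenever $W\le 2N-4$. These results concern the existence of an advantage over a coin toss. We also show that short windows can force this advantage to be exponentially small in $N$.

**Keywords:** *Sensor Fusion, Learning Automata, Jury Theorems, Zolotarev's Problem*

## 1 Introduction

A system that fuses redundant sensors benefits from knowing which of them tend to be wrong. Often no reference measurement is available, and the only evidence is the pattern of agreements among the sensors themselves.

Yazidi, Oommen and Goodwin [18] turn this evidence into a partition by means of a team of Learning Automata (LA). They consider $N_R$ reliable sensors, each correct with probability $p_R>1/2$, and $N_U$ unreliable ones, each correct with probability $p_U<1/2$. Their main hypothesis is
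$$(N_R-1)p_R+N_Up_U>(N_R+N_U)/2. \tag{1}$$
By Boland's jury theorem [5], the majority vote of the peers of any sensor is then correct with probability above $1/2$. The automata need nothing more, because they can amplify any positive advantage. The reach of the method is therefore set by one question: *when can the peers' readings be fused into a verdict that beats a coin toss?*

Condition (1) involves the unknown probabilities, and it may fail even when most sensors are reliable. With $(N_R,N_U)=(20,10)$ and $(p_R,p_U)=(0.6,0.1)$, Theorems 4–6 of [18] show that the roles of the automata's two actions are reversed. We study the head-count hypothesis $N_R>N_U$ in place of (1). Neither hypothesis implies the other. We allow the verdict to be any randomized function of a window of consecutive readings, and we determine how long the window must be.

The model is the symmetric case of that of Dawid and Skene [9]. Later LA work treats deceptive Environments [19], and removes the hypothesis on average reliability by letting the automata play a game [17]. Sevüktekin and Singer [15] analyze agreement with the peers' majority for unequal reliabilities. Spectral methods [10, 14] use a head-count hypothesis and succeed as the number of observations grows. Bonald and Combes [6] give minimax bounds for estimating the reliabilities when their average exceeds $1/2$. Their lower bounds concern accurate estimation and do not exclude a small advantage from a few readings. Our lower bounds exclude every positive advantage.

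Mathematically, the closest work concerns the representation of Boolean functions by signs of polynomials [12]. Beigel, Reingold and Spielman [4] construct such polynomials by clearing the denominators of rational approximations to the sign function, and we use their idea. Sherstov [16] proves converses by linear programming duality. For a majority of $k$ functions, his Theorem 1.5 concerns total degree and loses a factor $8\log 2k$, which is as large as the entire dependence on $N$ that we seek. Our problem concerns the degree in each variable, for which we prove a converse with no loss. To our knowledge, this converse and the resulting window lengths are new.

### 1.1 Paper Organization

Section 2 states the problem, and Section 3 recalls two known tools. Section 4 contains the results and their proofs, first for two types of sensors and then for arbitrary reliabilities. Section 5 gives numerical values, and Section 6 concludes.

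## 2 Modeling the Problem

There are $N\ge4$ sensors $s_1,\dots,s_N$, where $N$ is even, as in [18]. At time $t$ the truth is $T(t)\in\{-1,1\}$, and $s_i$ reports $x_i(t)=T(t)e_i(t)$. The signs $e_i(t)$ are independent of each other and of the truth, with $Prob(e_i(t)=1)=p_i\in[0,1]$.

The *bias* of $s_i$ is $\theta_i=2p_i-1$. The sensor is reliable if $\theta_i>0$ and unreliable if $\theta_i<0$. Reversing all biases together with the truth does not change the law of the readings. Hence the hypothesis $N_R>N_U$ cannot be relaxed to $N_R\ge N_U$.

A sensor is judged by the other $n=N-1=2h+1$ sensors, which we call the *voters*. If $N_R>N_U$, at most $h$ voters are unreliable. Unless stated otherwise, $\theta=(\theta_1,\dots,\theta_n)$ lists the biases of the voters.

A *rule with window $w$* sees the voters' readings at times $1,\dots,w$ and outputs a possibly randomized guess $y\in\{-1,1\}$ of $T(w)$. Its *advantage* is $2\,Prob(y=T(w))-1$. We consider two Environments:

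- *Persistent:* $T(1)=\dots=T(w)$, and the common value is unknown.
- *Fluctuating:* the sequence $T(1),\dots,T(w)$ is arbitrary.

A rule is *sound* for a class of bias vectors if its advantage is positive for every vector in the class and every permitted truth sequence. We use the following classes:

- $\Theta_{two}$ consists of the vectors with $k\le h$ entries equal to $-b$ and the remaining $r=n-k$ entries equal to $a$, for any $a,b\in(0,1]$. This is the model of [18], with $a=2p_R-1$ and $b=1-2p_U$.
- $\Theta(n,u,\delta)$, for $0<\delta<1$ and $1\le u\le h$, consists of the vectors with $\delta\le|\theta_j|\le1$ for all $j$ and at most $u$ negative entries.

Let $W(n,u,\delta)$ be the least window of a sound rule for $\Theta(n,u,\delta)$ in the Persistent Environment. Let $W^*(n,u,\delta)$ be the same quantity in the Fluctuating Environment. Throughout, $\sigma_j$ denotes the $j$-th elementary symmetric polynomial.

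## 3 Learning Automata and Zolotarev's Theorem

A two-action Linear Reward-Inaction ($L_{RI}$) automaton starts with action probabilities $(1/2,1/2)$. When its chosen action is rewarded, it multiplies the probability of the other action by $\tau\in(0,1)$ and gives the remainder to the chosen action. It ignores penalties.

**Lemma 1** ($\epsilon$-optimality, see [13]). *Suppose that the responses are independent over time and that the two actions have fixed, distinct reward probabilities. Then the probability that the automaton converges to the better action tends to $1$ as $\tau\to1$.*

The Grötzsch function is
$$\mu(x)=\frac\pi2\,\frac{K(\sqrt{1-x^2})}{K(x)},\qquad K(x)=\int_0^1\frac{dt}{\sqrt{(1-t^2)(1-x^2t^2)}}.$$
It is a decreasing bijection from $(0,1)$ onto $(0,\infty)$. By [2, Chapter 5],
$$\ln\frac1x<\mu(x)<\ln\frac4x,\qquad \mu(x)\,\mu\Big(\frac{1-x}{1+x}\Big)=\frac{\pi^2}{2}. \tag{2}$$
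Given $\delta\in(0,1)$ and an integer $w\ge1$, define $\lambda_w\in(0,1)$ by $\mu(\lambda_w)=\mu(\delta)/w$.

**Lemma 2** (Zolotarev, see [1, §§50–51] and [3, §3]). *There are an odd polynomial $P$ and an even polynomial $Q$, of degrees at most $w$, such that $Q>0$ and $\lambda_w\le P/Q\le1$ on $[\delta,1]$. No such pair exists with $\lambda_w$ replaced by a larger number.*

This is a rescaling of the usual statement: the best rational approximation of degree $w$ to the sign function on $[-1,-\delta]\cup[\delta,1]$ has error $(1-\lambda_w)/(1+\lambda_w)$, and can be taken with an odd numerator and an even denominator.

## 4 The Solution

### 4.1 Overview of the Solution

We first translate rules into polynomials. We then settle the two-type model and connect it to the automata. For arbitrary reliabilities, we show that $w$ readings at separation $\delta$ are equivalent to one reading at separation $\lambda_w$, and we solve the one-reading problem directly.

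A *certificate of degree $w$* for a class $\Theta$ is a real polynomial $F(\theta)=\sum_dF_d\,\theta_1^{d_1}\cdots\theta_n^{d_n}$ that has degree at most $w$ in each variable, satisfies $F(-\theta)=-F(\theta)$, and is positive on $\Theta$. Write $\|F\|=\sum_d|F_d|$. Parts (a) and (b) below adapt the standard link between polynomials and algorithms with unbounded error [8]. Part (c) handles a changing truth.

**Lemma 3.**

*(a) If a rule with window $w$ is sound for $\Theta$ in either Environment, then $\Theta$ has a certificate of degree $w$.*

*(b) Let $F\neq0$ be odd, of degree at most $w$ in each variable. In the Persistent Environment, some rule with window $w$ has advantage $F(\theta)/\|F\|$ for both values of the truth.*

*(c) The same advantage is attained for every truth sequence if each monomial of $F$ satisfies*
$$\sum_j\min(d_j,\,w-d_j)\ge w-2. \tag{3}$$

**Proof:** (a) Average the advantage over the two constant truth sequences. The result has degree at most $w$ in each $\theta_j$ and is positive on $\Theta$. Reversing both $\theta$ and the truth preserves the law of $y$ and reverses $T(w)$, so the average is odd.

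(b) Choose an exponent vector $d$ with probability $|F_d|/\|F\|$. Take an $n\times w$ matrix $M$ of zeros and ones with row sums $d_j$, and output
$$y=\operatorname{sgn}(F_d)\prod_{j,t}x_j(t)^{M_{jt}}.$$
Given $d$, the mean of $y$ is $\operatorname{sgn}(F_d)\prod_j\theta_j^{d_j}$, multiplied by the product of $T(t)$ over the columns with odd sum. There is an odd number $z$ of such columns, since $\sum_jd_j$ is odd. For a constant truth, that product is therefore $T(w)$.

(c) It suffices to find $M$ with $z=1$, since the odd column can then be placed last. Choose $M$ to minimize $z$, and suppose that $z\ge3$.

If two odd columns differed in some row, exchanging their entries in that row would make both even. So all odd columns equal one vector $v$.

An even column differs from $v$ in some row. Exchange its entry in that row with the entry of one odd column. The new matrix has the same $z$, so it is also a minimizer, and $v$ is still one of its odd columns. Hence the formerly even column now equals $v$. Thus every even column of $M$ differs from $v$ in exactly one row, and
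$$\sum_j\min(d_j,w-d_j)\le\sum_j|d_j-wv_j|=w-z\le w-3.$$
This contradicts (3). □

The argument for (a) works for any distribution of truth sequences that is invariant under $T\mapsto-T$. Our lower bounds for rules therefore also hold when the truth is a sequence of fair coin tosses and only the average advantage must be positive.

**Theorem 1.** *For the class $\Theta_{two}$, the following hold in both Environments.*

*(a) No rule with window $1$ is sound, even if at most one voter is unreliable.*

*(b) There is a sound rule with window $2$.*

*(c) For $n\ge5$, there is a sound rule with window $3$ whose advantage exceeds*
$$\frac43\,(p_R-p_U)^5\,\frac{r(r-1)\,k(k-1)\,(r-k)}{n(n-1)(n-2)(n-3)(n-4)}. \tag{4}$$

**Proof:** (a) Suppose that a certificate of degree $1$ exists. After averaging over permutations of the voters, it has the form $\sum_{j\text{ odd}}c_j\sigma_j$. Let $j$ be the least index with $c_j\ne0$. Replacing $\theta$ by $\epsilon\theta$ and letting $\epsilon\to0$ shows that $c_j\sigma_j\ge0$ on the class. However, $\sigma_j(1,\dots,1)>0$, whereas for small $a>0$,
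$$\sigma_j(a,\dots,a,-1)=\binom{n-1}{j}a^j-\binom{n-1}{j-1}a^{j-1}<0.$$
This is a contradiction.

(b) Condition (3) is automatic when $w=2$. It suffices to prove that
$$F(\theta)=\sum_i\theta_i\,\sigma_h\big((\theta_l^2)_{l\ne i}\big)$$
is positive on $\Theta_{two}$. Sort the terms by the type of voter $i$ and by the number $j$ of unreliable voters among the squared factors. This gives
$$F=\sum_{j=0}^{k}A_j\,a^{n-2j}b^{2j}-\sum_{j=0}^{k-1}B_j\,a^{n-2j-1}b^{2j+1},$$
where
$$A_j=r\binom{r-1}{h-j}\binom kj>0,\qquad B_j=k\binom r{h-j}\binom{k-1}j .$$
Since $r=2h+1-k$ and $k\le h$,
$$\frac{B_j^2}{A_jA_{j+1}}=\frac{k-j}{h-j}\cdot\frac{j+1}{h-k+j+1}\le1.$$
Put $z_j=(A_ja^{n-2j}b^{2j})^{1/2}$. Then
$$F\ge\sum_{j=0}^kz_j^2-\sum_{j=0}^{k-1}z_jz_{j+1}=\frac{z_0^2+z_k^2}{2}+\frac12\sum_{j=0}^{k-1}(z_j-z_{j+1})^2>0.$$

(c) Draw an ordered list of five distinct voters uniformly, and apply Lemma 3(c) to
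$$H=(\theta_1-\theta_2)^2(\theta_3-\theta_4)^2(2\theta_5-\theta_1-\theta_2).$$
Here $\|H\|=48$. Each monomial contains $\theta_3$ or $\theta_4$ with exponent $1$ or $2$, so (3) holds with $w=3$.

The value of $H$ is zero unless each of the first two pairs contains both types. There are $4r(r-1)k(k-1)$ ways to choose two such pairs. The value is then $(a+b)^5$ if the fifth voter is one of the $r-2$ remaining reliable ones, and $-(a+b)^5$ if it is one of the $k-2$ remaining unreliable ones.

As $a+b=2(p_R-p_U)$, the advantage is twice the quantity (4), which is nonnegative. Now toss a fair coin to choose between this rule and the rule of (b), applied to the last two instants. □

For fixed $p_R,p_U$ and $k/n\to\beta\in(0,1/2)$, the bound (4) has a positive limit. Theorem 6 will show that no rule with window $2$ has this property.

### 4.2 Construction of the Team of Automata

We retain the architecture of [18] and replace its majority vote by a rule with window $w$. Time is divided into disjoint windows, and each sensor $s_i$ has its own $L_{RI}$ automaton.

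1. *Actions.* The automaton chooses $\alpha_R$ (reliable) or $\alpha_U$ (unreliable).
2. *Verdict.* The rule is applied to the other $N-1$ sensors and yields $y_i$.
3. *Feedback.* The action $\alpha_R$ is rewarded if the last reading of $s_i$ in the window equals $y_i$. The action $\alpha_U$ is rewarded if it does not.
4. *Update.* The automaton makes one update per window.

**Theorem 2.** *Suppose that every sensor has a nonzero bias and that every verdict $y_i$ has an advantage $\Delta_i>0$ which does not depend on the truth sequence. Then the probability that all automata converge to the types of their sensors tends to $1$ as $\tau\to1$. With the rules of Theorem 1, this holds for all $p_R>1/2>p_U$ whenever $N_R>N_U$.*

**Proof:** The verdict $y_i$ is independent of the errors of $s_i$, so
$$Prob(x_i=y_i)=\tfrac12(1+\theta_i\Delta_i). \tag{5}$$
Given the truth sequence, different windows are independent and have the same value of (5). The better action is $\alpha_R$ if $\theta_i>0$, and $\alpha_U$ if $\theta_i<0$. Lemma 1 and a union bound prove the first claim. The second follows because the rules built in Lemma 3 have advantages that do not depend on the truth. □

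Soundness is also necessary for this architecture. If a rule has a nonpositive advantage for some voters with a reliable majority, add one reliable sensor $s_i$. Then $N_R>N_U$, but by (5) the feedback does not favor the correct action of $s_i$.

### 4.3 Theoretical Results for the Case of Arbitrary Reliabilities

The next theorem applies to any prior knowledge about which voters may be unreliable. For a nonempty family $\mathcal U$ of sets of voters, let $\Theta(\mathcal U,\delta)$ consist of the vectors with $\delta\le|\theta_j|\le1$ for all $j$ and $\{j:\theta_j<0\}\in\mathcal U$.

**Theorem 3.** *In the Persistent Environment, $\Theta(\mathcal U,\delta)$ has a sound rule with window $w$ if and only if $\Theta(\mathcal U,\lambda_w)$ has a sound rule with window $1$.*

**Proof:** Write $\lambda=\lambda_w$. By Lemma 3, we may argue with certificates.

**Sufficiency.** Let $G$ be a certificate of degree $1$ for $\Theta(\mathcal U,\lambda)$, and take $P,Q$ from Lemma 2. Clearing denominators as in [4], put
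$$F(\theta)=G\Big(\frac{P(\theta_1)}{Q(\theta_1)},\dots,\frac{P(\theta_n)}{Q(\theta_n)}\Big)\prod_jQ(\theta_j).$$
This is an odd polynomial of degree at most $w$ in each variable. The odd function $P/Q$ maps $[\delta,1]$ into $[\lambda,1]$, so $F$ is positive on $\Theta(\mathcal U,\delta)$.

**Necessity.** We use the duality between approximation and moment matching (compare [11, 16]). Let $\bar j\in\{0,1\}$ be the parity of $j$. We claim that there are probability measures $\nu_1,\nu_\lambda$ on $[\delta,1]$ with
$$\int x^j\,d\nu_\lambda=\lambda^{\bar j}\int x^j\,d\nu_1\qquad(0\le j\le w). \tag{6}$$

Suppose not. Then the two curves $(x^j)_{j=1}^w$ and $(\lambda^{\bar j}x^j)_{j=1}^w$, for $x\in[\delta,1]$, have disjoint compact convex hulls. Some affine function is negative on the first hull and positive on the second. Collecting its odd and even terms gives an odd polynomial $P$ and an even polynomial $Q$, of degrees at most $w$, with
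$$P-Q<0<\lambda P-Q\quad\text{on }[\delta,1].$$
Thus $P<Q<\lambda P$, which forces $P<0$ and $Q<0$. It follows that $\lambda<(-\lambda P)/(-Q)<1$ on the compact interval $[\delta,1]$. This contradicts Lemma 2 and proves the claim.

Let $\nu_{-1}$ and $\nu_{-\lambda}$ be the mirror images of $\nu_1$ and $\nu_\lambda$, and put $m_j=\int x^jd\nu_1$. For each $s\in\{\pm1,\pm\lambda\}$ and $j\le w$, the $j$-th moment of $\nu_s$ is $m_js^{\bar j}$.

Given a certificate $F$ of degree $w$ for $\Theta(\mathcal U,\delta)$, define
$$G(v)=\sum_dF_d\prod_jm_{d_j}\,v_j^{\bar d_j}.$$
This polynomial is odd and has degree at most $1$ in each variable. Suppose that $v\in\Theta(\mathcal U,\lambda)$ has all its entries in $\{\pm1,\pm\lambda\}$. Then $G(v)$ is the mean of $F(\theta)$ for independent $\theta_j\sim\nu_{v_j}$. Every such $\theta$ has the same signs as $v$ and lies in $\Theta(\mathcal U,\delta)$, so $G(v)>0$.

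These points $v$ are the vertices of the boxes that make up $\Theta(\mathcal U,\lambda)$. A function that is affine in each variable attains its minimum over a box at a vertex. Hence $G$ is a certificate. □

It remains to study a single reading.

**Theorem 4.** *Let $0<\lambda<1$, $\eta=(1-\lambda)/(1+\lambda)$ and $m=n-2u$. Consider rules with window $1$ for $\Theta(n,u,\lambda)$.*

*(a) If $\eta<m/n$, a sound rule exists.*

*(b) If $\eta\ge1/(\lfloor u/m\rfloor+1)$, no sound rule exists.*

*(c) If $u=h$, a sound rule exists if and only if $\eta<1/(h+1)$.*

**Proof:** (a) Copy a uniformly chosen voter. The advantage is at least $((n-u)\lambda-u)/n$, which is positive exactly when $\eta<m/n$.

(b) Consider first a block of $2k+1$ voters with $(k+1)\eta\ge1$. Give $k+1$ of them the bias $\lambda$ and the other $k$ the bias $-1$. Let $\rho_j$ be the probability of exactly $j$ wrong readings. Then $\rho_j=0$ for $j<k$, and $\rho_{k+1}=(k+1)\eta\rho_k\ge\rho_k$. Therefore $\rho_{2k+1-j}\ge\rho_j$ for all $j\le k$.

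Form a mixture in which this bias vector has weight $1$. For each $0\le j\le k$, add the vector with $j$ entries $-1$ and all other entries $+1$, with weight $\rho_{2k+1-j}-\rho_j$. Normalize the weights and permute the voters uniformly.

Every vector in this mixture has at most $k$ negative entries. Under the mixture, $j$ and $2k+1-j$ wrong readings are equally likely, and their positions are uniform. The error vector $e$ of the block thus has the same law as $-e$.

Now write $u=k_1+\dots+k_m$ with every $k_l\ge\lfloor u/m\rfloor$. Split the $n=2u+m$ voters into blocks of sizes $2k_l+1$, and use independent mixtures on the blocks. We obtain a distribution on $\Theta(n,u,\lambda)$ under which the readings have the same law for both values of the truth. Averaged over this distribution and over the two truths, every rule has advantage zero.

(c) Necessity is part (b) with $m=1$. For sufficiency, put $\kappa=(h+1)\eta<1$ and choose $0<\epsilon<1-\kappa$. When the minority has $h-l$ votes, let the rule follow the majority with probability $(1+\epsilon^l)/2$, and oppose it otherwise.

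Fix $h+1$ reliable voters, and let $\rho_j$ now be the probability that exactly $j$ of them are wrong. Their odds of error $o_l=(1-p_l)/p_l$ are at most $\eta$, and $\rho_j=\rho_0\sigma_j(o)$ with $\rho_0>0$. Since $\sigma_{j+1}(o)\le\sigma_1(o)\sigma_j(o)$, we have $\rho_{j+1}\le\kappa\rho_j$.

Condition on the other $h$ voters, and suppose that $h-i$ of them are wrong. The conditional advantage is
$$\sum_{l=0}^{i}\epsilon^l\rho_{i-l}-\sum_{l\ge0}\epsilon^l\rho_{i+1+l}.$$
The first sum is positive and at least $\rho_i$. The second is at most $\kappa\rho_i/(1-\epsilon)$, where $\kappa/(1-\epsilon)<1$. The difference is therefore positive. □

We can now state the main result.

**Theorem 5.** *Let $n=N-1=2h+1\ge3$ and $0<\delta<1$.*

*(a) When the reliable voters are only known to be a majority,*
$$W(n,h,\delta)=\Big\lfloor\frac2{\pi^2}\,\mu(\delta)\,\mu\Big(\frac2N\Big)\Big\rfloor+1. \tag{7}$$

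*(b) When their guaranteed margin is $\gamma=(n-2u)/n\le1/3$,*
$$\frac2{\pi^2}\,\mu(\delta)\ln\frac1{3\gamma}<W(n,u,\delta)\le\frac2{\pi^2}\,\mu(\delta)\ln\frac4\gamma+1.$$

*(c) For every $1\le u\le h$, writing $W=W(n,u,\delta)$,*
$$W\le W^*(n,u,\delta)\le W+4\Big\lceil\frac{W-2}{2n-4}\Big\rceil.$$
*In particular, $W^*\le W+4$ whenever $W\le2N-4$.*

**Proof:** Put $\eta_w=(1-\lambda_w)/(1+\lambda_w)$. By (2), $\mu(\eta_w)=\pi^2w/(2\mu(\delta))$. Hence, for $0<x<1$,
$$\eta_w<x\iff w>\frac2{\pi^2}\,\mu(\delta)\mu(x). \tag{8}$$

(a) By Theorems 3 and 4(c), a sound rule with window $w$ exists exactly when $\eta_w<1/(h+1)=2/N$. Now apply (8).

(b) By Theorems 3 and 4, the condition $\eta_w<\gamma$ is sufficient, and the condition $\eta_w<1/(\lfloor u/m\rfloor+1)$ is necessary. We have $u\ge m$ and
$$\lfloor u/m\rfloor+1>\frac{1-\gamma}{2\gamma}\ge\frac1{3\gamma}.$$
Both bounds now follow from (8) and (2).

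(c) The first inequality holds because the Fluctuating Environment permits constant sequences. For the second, put $c=2\lceil(W-2)/(2n-4)\rceil$ and $w=W+2c$. Multiply a certificate of degree $W$ by $\prod_j\theta_j^c$. Since $c$ is even and nonnegative, the product is still a certificate. Its exponents lie between $c$ and $w-c$, and $nc\ge W-2+2c=w-2$. Thus (3) holds, and Lemma 3(c) applies. □

The rules that attain these windows can be taken from Lemma 3, so Theorem 2 applies to them.

It is remarked in [18] that restricting the reliabilities to two values does not make the problem easier. Under the head-count hypothesis, the restriction makes a decisive difference.

**Corollary 1.** *Fix an odd $n\ge3$. In either Environment, no rule with a finite window is sound for all vectors of nonzero biases that have a positive majority and take at most three distinct values.*

**Proof:** Suppose that a certificate of degree $w$ exists. Divide the voters into groups of sizes $h,h,1$, and identify the variables within each group. Any two groups form a majority. We thus obtain a certificate of degree $hw$ for $\Theta(3,1,\delta)$, for every $\delta$. But (7) shows that $W(3,1,\delta)\to\infty$ as $\delta\to0$. □

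The lower bound also survives, with the same leading term as $N\to\infty$, if we abandon the comparison of a sensor with its peers' verdict.

**Corollary 2.** *Let $N\ge10$. Suppose that a procedure sees $w$ readings of all $N$ sensors and names the type of $s_N$. Suppose that it is correct with probability above $1/2$ for both constant truths, whenever $N_R>N_U$ and all $|\theta_i|\ge\delta$. Then*
$$w>\frac2{\pi^2}\,\mu(\delta)\ln\frac{N-1}9 .$$

**Proof:** Take $n$ voters of which at most $h-1$ are unreliable. Add a fictitious sensor $s_N$ that always reports $+1$. Under the constant truth $T$, it behaves as a sensor of bias $T$, and $N_R>N_U$ holds in both cases. Guess $T=+1$ exactly when the procedure calls $s_N$ reliable. This rule is sound for $\Theta(n,h-1,\delta)$, and Theorem 5(b) applies with $\gamma=3/n$. □

### 4.4 The Size of the Advantage

A positive advantage is enough for Theorem 2, but a small one makes learning slow. For short windows, this defect is shared by all rules. The proof uses a product distribution, in the spirit of the gap-majority arguments of [7].

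**Theorem 6.** *Consider a rule with window $w$ in either of the following cases:*

*(a) $w\le2$, and the class is $\Theta_{two}$;*

*(b) $w\le1/(\pi\delta)$, and the class is $\Theta(n,h,\delta)$.*

*There are a constant truth and a vector in the class, with between $n/4$ and $5n/12$ negative entries, for which the advantage is at most $4e^{-n/72}$. In case (a), one may take $(p_R,p_U)=(3/4,0)$.*

**Proof:** We first find a finitely supported law $\nu$ for one bias that puts mass $1/3$ on negative values and whose odd moments up to order $w$ vanish.

**Case (a):** Put mass $2/3$ at $1/2$ and mass $1/3$ at $-1$.

**Case (b):** It suffices to find finitely supported laws $\nu',\nu''$ on $[\delta,1]$ with $2\int x^jd\nu'=\int x^jd\nu''$ for all odd $j\le w$. We then mix $\nu'$ and the mirror image of $\nu''$ with weights $2/3$ and $1/3$.

If no such laws exist, separation of convex hulls gives an odd polynomial $P$ of degree at most $w$ with $2P(x)>P(x')$ for all $x,x'\in[\delta,1]$. In particular, $P>0$ on $[\delta,1]$. Let $L=\max_{[-1,1]}|P|$. Bernstein's inequality $|P'(x)|\le wL/\sqrt{1-x^2}$ gives
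$$|P(x)|\le wL\arcsin\delta\le L/2\qquad(|x|\le\delta).$$
So $P(x')=L$ for some $x'\in[\delta,1]$, while $2P(\delta)\le L$. This is a contradiction.

In both cases, draw the biases independently from $\nu$. Let $F$ be the advantage averaged over the two constant truths. As in Lemma 3(a), $F$ is odd and has degree at most $w$ in each variable. Each of its monomials contains an odd exponent, so $F$ has mean zero.

By Hoeffding's inequality, the number of negative biases lies outside $[n/4,5n/12]$ with probability at most $\beta=2e^{-n/72}$. Suppose that $\beta\le1/2$. Since $F\ge-1$, some vector inside this range has $F\le\beta/(1-\beta)\le2\beta$. If $\beta>1/2$, the bound is trivial, as the range contains an integer for every odd $n\ge3$. □

## 5 Numerical Results

Table 1 lists values of (7). They are evaluations of the formula, and no simulation is involved.

| $\delta$ | Excluded range of $p_i$ | $N=4$ | $N=10$ | $N=100$ | $N=1000$ |
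|---|---|---|---|---|---|
| 0.5 | (0.25, 0.75) | 1 | 2 | 3 | 4 |
| 0.2 | (0.4, 0.6) | 2 | 2 | 4 | 5 |
| 0.1 | (0.45, 0.55) | 2 | 3 | 4 | 6 |
| 0.01 | (0.495, 0.505) | 3 | 4 | 7 | 10 |

Table 1: The least window of a sound rule when $N_R>N_U$, in the Persistent Environment.

We note the following:

1. By Theorem 4(c), one reading suffices only when $\delta>(N-2)/(N+2)$. For large $N$, a verdict based on the current instant alone thus requires almost deterministic sensors, however the votes are combined.
2. The window grows with $N$ because a majority of one becomes a smaller fraction of the population. By Theorem 5(b), it stays bounded when $\delta$ and the relative margin are fixed.

## 6 Conclusion

We have determined how far the method of [18] extends when the reliable sensors are only known to outnumber the unreliable ones. For two types of sensors, its verdict must use two readings per sensor, and a third removes an otherwise unavoidable exponential loss of advantage. For three types, no fixed window works. For biases separated from zero, formula (7) gives the exact window under a persistent truth, and Theorem 5(c) bounds the extra cost of a fluctuating one.

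We have not determined the exact window for a fluctuating truth, or for margins larger than one voter. It would also be useful to know the best attainable advantage at each window length, since this governs how quickly the automata learn.
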